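# Robust Planning using Nominal Solves with Nearly Horizon-Free Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy improvement step that Panaganti and Kalathil analyze for Robust Markov Decision Processes (RMDPs) freezes the adversary's penalty and solves an ordinary MDP on the simulator. We ask how many such *nominal solves* are needed to find an optimal robust policy. Let $H$ be the effective horizon. We define a coverage number $\kappa$ that depends on the shapes of the uncertainty sets but not on their radii. It is at most $2$ for spherical sets and at most $4k$ for $k$-dimensional uncertainty. We prove that $O(\kappa\log^3(2H/\epsilon))$ solves give accuracy $\epsilon$, whatever the numbers of states and actions. We also prove that every randomized algorithm needs $\Omega(\min\{\kappa,H\})$ solves in the worst case. The upper bound rests on a dimension-free extension of the fixed point query theorem of Chen, Li and Yannakakis.

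## 1. Introduction

A simulator is often a black box. Its user can change the rewards and end episodes early, but cannot change the dynamics. A robust policy must nevertheless perform well under dynamics that the simulator never produces. Training a policy on the simulator is the expensive operation, so it matters how often robustness forces us to repeat it.

Panaganti and Kalathil (2021) introduced an operator suited to this situation. Their approximate robust TD($\lambda$) operator computes the adversary's penalty from the current value estimate and holds it fixed along a nominal trajectory. Maximizing it over policies amounts to solving one ordinary MDP on the simulator. Their contraction condition forces the discount factor below $1/2$. For long horizons, iterating the operator can take $\Omega(H)$ steps even with two states and a spherical uncertainty set (Section 3.1).

In this paper, we determine the number of nominal solves that robust planning requires, up to logarithmic factors. The answer is
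$$\widetilde\Theta(\min\{\kappa,H\}),$$
where $\kappa$ measures how many different regions of the state space the uncertain transitions can target. Our contributions are the following.

(i) *A reduction.* We freeze only the part of each transition that the adversary can alter. The resulting operator can be evaluated with logarithmically many nominal solves, and it damps errors confined to sets of small measure.

(ii) *The Landmark Search algorithm.* It finds the fixed point of any operator with this damping property in $O(\kappa\log^2(2H/\epsilon))$ evaluations, independently of the dimension. The same number of Bellman backups therefore solves any MDP or zero-sum stochastic game whose transition densities are bounded by $\kappa$ with respect to a known distribution.

(iii) *A lower bound.* We show that $\Omega(\min\{\kappa,H\})$ solves are necessary, however small the positive error tolerance of the solver.

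These are bounds on the number of solves. The computation that our algorithm performs between solves is exponential in $\kappa$.

### 1.1 Related Work

Robust value iteration (Iyengar, 2005; Nilim and El Ghaoui, 2005) uses $O(H\log(2H/\epsilon))$ backups. The additive uncertainty model is due to Roy et al. (2017). Its interpretation as a value-dependent penalty is developed by Derman et al. (2021) and Kumar et al. (2023). Efroni et al. (2018) interpret multi-step greedy updates as surrogate MDPs. Operator splitting (Rakhsha et al., 2022) also solves a sequence of MDPs with corrected rewards. Its sup-norm guarantee needs a model error of order $1/H$. Wang et al. (2023) reuse a non-robust learner, but they change its dynamics by resampling next states.

For explicitly given polyhedral RMDPs, Asadi et al. (2026) and Zhong and Ye (2026) give strongly polynomial algorithms at a fixed discount factor. The preprint arXiv:2612.22698 treats a variable discount factor through an oracle fixed point theorem. In these works the transition kernel is part of the input, and the bounds grow with its size.

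The closest result is that of Chen, Li and Yannakakis (2024). They find the fixed point of a sup-norm contraction with a number of queries polynomial in the dimension and logarithmic in the accuracy. Haslebacher et al. (2025) extend this to $\ell_p$ norms. Applied to our problem, these bounds grow polynomially with the number of states. We replace the dimension by $\kappa$, which is never larger. For *linear* equations, dimension-free bounds of a similar kind are known for Krylov methods (Moret, 1997). We know of none for equations involving maxima and minima.

Several ingredients are borrowed. Our $\kappa$ is the coefficient behind uniform stochasticity (Munos, 2003) and pushforward coverability (Xie and Jiang, 2021; Amortila et al., 2024), applied to the uncertain part of the transitions. Querying a balanced point is the idea of Chen, Li and Yannakakis. Our multiplicative update comes from noisy binary search (Burnashev and Zigangirov, 1974), and our cleaning step is a form of iterative soft thresholding (Daubechies et al., 2004). Measuring information on a few random coordinates is reminiscent of correlation rounding (Raghavendra and Tan, 2012). The lower bound uses a statistical query argument in the style of Kearns (1998).

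## 2. Background and Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, let $r:\mathcal S\times\mathcal A\to[0,1]$, and let $\alpha\in(0,1)$ be the discount factor. Put $H=1/(1-\alpha)$ and $\mathcal C=[0,H]^{\mathcal S}$. We write $\|\cdot\|$ for the sup norm and $t_+=\max\{t,0\}$. Policies are deterministic and stationary.

**Assumption 1 (Uncertainty set).** The transition law at $(s,a)$ is $P^o_{s,a}+u$, where $u$ is chosen from a nonempty compact set $\mathcal U_{s,a}$ separately for each pair. The vector $P^o_{s,a}$ and all the vectors $P^o_{s,a}+u$ are probability distributions. The learner knows $r$, $\alpha$ and the sets $\mathcal U_{s,a}$, but not $P^o$.

This is the case of exactly known perturbation sets, which is also the setting of Theorem 3 of Panaganti and Kalathil (2021). Let $\sigma_{s,a}(V)=\min_{u\in\mathcal U_{s,a}}u^\top V$. The robust Bellman operator is
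$$TV(s)=\max_a\{r(s,a)+\alpha P^{o\top}_{s,a}V+\alpha\sigma_{s,a}(V)\},$$
and $T_\pi$ is obtained by taking $a=\pi(s)$. Both are $\alpha$-contractions (Iyengar, 2005). Their fixed points, which lie in $\mathcal C$, are the optimal robust value $V^*$ and the robust value $V_\pi$.

Summing the series that defines the approximate robust TD($\lambda$) operator gives
$$\widetilde T^{(\lambda)}_\pi V=(I-\alpha\lambda P^o_\pi)^{-1}\big[r_\pi+\alpha\sigma_\pi(V)+\alpha(1-\lambda)P^o_\pi V\big].\tag{1}$$
This motivates the following model of access to the simulator.

**Definition 1 (Nominal solve).** The learner chooses rewards $g(s,a)$, continuation probabilities $\lambda_{s,a}\in[0,1]$ and a terminal payoff $Z\in\mathbb R^{\mathcal S}$, with $\|g\|,\|Z\|\le H$. These determine a unique pair $(Q,W)$ through
$$Q(s,a)=g(s,a)+\alpha P^{o\top}_{s,a}\big[(1-\lambda_{s,a})Z+\lambda_{s,a}W\big],\qquad W(s)=\max_aQ(s,a).\tag{2}$$
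An *$\eta$-accurate solver* returns some $\widehat Q$ with $\|\widehat Q-Q\|\le\eta$.

Equation (2) describes an ordinary MDP. The simulator runs unchanged, and after each transition the episode ends with probability $1-\lambda_{s,a}$, paying $Z$ at the state reached. For constant $\lambda$, $g=r+\alpha\sigma(V)$ and $Z=V$, we get $W=\max_\pi\widetilde T^{(\lambda)}_\pi V$. Taking $\lambda=0$ gives $W=TV$.

The goal is to approximate $V^*$ and an optimal robust policy with few nominal solves.

## 3. Freezing the Uncertain Transitions

### 3.1 The Approximate Operator and Its Limitations

Consider two states and one action. State 2 is absorbing, has reward $1$ and has no uncertainty. State 1 has reward $0$, nominal law $(\frac12,\frac12)$ and the spherical set $\{(t,-t):|t|\le\frac12\}$. Then $V^*=(0,H)$. For $V=(v,H)$ with $0\le v\le H$, the operator (1) multiplies $v$ by
$$1-\frac{1-\alpha}{1-\alpha\lambda/2}\ \ge\ 1-\frac2H .$$
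Halving the error takes $\Omega(H)$ iterations for every $\lambda$.

Bisection on $v$ would solve this example quickly. Two obstacles prevent this in general. First, the perturbations are signed, so (1) need not be a contraction and its residual need not point toward $V^*$. Second, the penalties may depend on all $|\mathcal S|$ coordinates of $V$. We remove the first obstacle here and the second in Section 4.

### 3.2 The Coverage Number and the Frozen Operator

Define
$$\ell_{s,a}(s')=\max_{u\in\mathcal U_{s,a}}(-u(s'))_+,\qquad c_{s,a}=\sum_{s'}\ell_{s,a}(s').$$
Assumption 1 gives $\ell_{s,a}\le P^o_{s,a}$. Every admissible law therefore splits into two nonnegative parts:
$$P^o_{s,a}+u=(P^o_{s,a}-\ell_{s,a})+(\ell_{s,a}+u).$$
The first part is unknown, but the adversary cannot alter it. The second ranges over a known set and has mass $c_{s,a}$. If $c_{s,a}=0$, then $\mathcal U_{s,a}=\{0\}$. We assume that some $c_{s,a}$ is positive, since otherwise one solve suffices.

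**Definition 2 (Coverage number).** Let
$$\kappa=\sum_{s'}\ \max_{(s,a):\,c_{s,a}>0}\ \max_{u\in\mathcal U_{s,a}}\frac{\ell_{s,a}(s')+u(s')}{c_{s,a}},$$
and let $\nu(s')$ be the summand at $s'$ divided by $\kappa$.

Thus $\nu$ is a known probability distribution, and
$$0\le\ell_{s,a}+u\le c_{s,a}\,\kappa\,\nu\qquad\text{for all }s,a\text{ and }u\in\mathcal U_{s,a}.\tag{3}$$
We always have $1\le\kappa\le|\mathcal S|$. Rescaling each $\mathcal U_{s,a}$ by its own positive factor leaves $\kappa$ unchanged.

**Proposition 1.**

(a) *If all the sets $\mathcal U_{s,a}$ lie in one linear space of dimension $k$, then $\kappa\le4k$.*

(b) *Let $\mathcal K_1,\dots,\mathcal K_k$ be nonempty compact sets with $\mathcal K_j=-\mathcal K_j$, and let $\mathcal K_{s,a}=\sum_j\rho_j(s,a)\mathcal K_j$ with $\rho_j\ge0$. If $\mathcal K_{s,a}\subseteq\mathcal U_{s,a}\subseteq C\mathcal K_{s,a}$ for all $(s,a)$, then $\kappa\le2Ck$.*

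So spherical sets satisfying Assumption 1 have $\kappa\le2$, whatever their radii. Centered ellipsoids in the zero-sum hyperplane with axis ratio at most $C$ have $\kappa\le2C$, even if every pair $(s,a)$ has its own orientation.

For $x\in\mathcal C$, define $F(x)$ as the unique solution $V$ of
$$V(s)=\max_a\Big\{r(s,a)+\alpha(P^o_{s,a}-\ell_{s,a})^\top V+\alpha\min_{u\in\mathcal U_{s,a}}(\ell_{s,a}+u)^\top x\Big\}.\tag{4}$$
In words, the process runs until its first uncertain transition and then collects $x$.

**Proposition 2.** *The operator $F$ maps $\mathcal C$ into $\mathcal C$, and $F(V^*)=V^*$. For all $x\in\mathcal C$ and $q\ge0$,*
$$\|F(x)-V^*\|\le\alpha\Big(q+\kappa\sum_s\nu(s)\big(|x(s)-V^*(s)|-q\big)_+\Big).\tag{5}$$

The kernel $P^o-\ell$ cannot be simulated by rejection, because the ratio $\ell/P^o$ is unknown. Nominal solves can nevertheless evaluate $F$.

**Proposition 3.** *Let $\tau\in(0,1]$ and $\eta\le\tau/11$. For any $x\in\mathcal C$, using $4\lceil5\ln(11H/\tau)\rceil$ calls to an $\eta$-accurate solver, one can compute $\widehat F(x)\in\mathcal C$ with $\|\widehat F(x)-F(x)\|\le\tau$.*

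The proof uses $\lambda_{s,a}=1/(1+2c_{s,a})$, so episodes end at a rate proportional to the local uncertainty.

## 4. Landmark Search

The algorithm of this section uses only inequality (5) and approximate evaluations of $F$. For a target accuracy $\epsilon\in(0,1)$, set
$$n=\lceil\log_2(5H^3/\epsilon)\rceil,\quad \delta=H2^{-n},\quad \tau=\frac{\epsilon}{80H^2},\quad m=\lceil16\kappa\rceil,\quad \Gamma=\{0,\delta,2\delta,\dots,H\}.$$
Then $\tau\le\delta/8$ and $5H^2\delta\le\epsilon$. Each use of $\widehat F$ below is one evaluation in $\mathcal C$ with error at most $\tau$.

The first ingredient removes large errors that occupy a set of small measure.

**Procedure Clean($x$).** Set $y_0=x$ and $t_j=H2^{-j}$. For $j=0,\dots,n-1$, compute $f_j=\widehat F(y_j)$, and let $y_{j+1}(s)$ be the point of $[f_j(s)-t_j/4,\ f_j(s)+t_j/4]$ nearest to $y_j(s)$. Return $\widehat F(y_n)$.

**Lemma 1.** *If $x\in\mathcal C$ and $q\ge0$ satisfy $\nu\{s:|x(s)-V^*(s)|>q\}\le1/(8\kappa)$, then*
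$$\|\mathrm{Clean}(x)-V^*\|\le\alpha q+\delta/4.$$

The procedure needs to know neither $q$ nor the exceptional set. Unless $q$ is already tiny, the *largest* output error is smaller than a *quantile* of the input error. Hence $\mathrm{Clean}(x)-x$ points toward $V^*$ wherever the input error reaches that quantile. A random tuple of $m$ states is likely to contain such a state.

We call $J=(J_1,\dots,J_m)\in\mathcal S^m$ a tuple of *landmarks* and write $x_J=(x(J_1),\dots,x(J_m))$. The expectation $\mathbb E_J$ is over $J\sim\nu^m$. For each $J$, the algorithm keeps a distribution $w_J$ on $\Gamma^m$ that expresses its belief about $V^*_J$.

**Lemma 2.** *For any distributions $(w_J)$, there are a point $x\in\mathcal C$ and vectors $p_{J,z}\in\mathbb R^m$, indexed by $J\in\mathcal S^m$ and $z\in\Gamma^m$, such that*
$$\|p_{J,z}\|_1\le1,\qquad p_{J,z}^\top(z-x_J)=\|z-x_J\|,\tag{6}$$
$$\mathbb E_J\sum_z w_J(z)\,p_{J,z}^\top\zeta_J=0\qquad\text{for every }\zeta\in\mathbb R^{\mathcal S}.\tag{7}$$

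**Algorithm 1: Landmark Search**

1. Initialize every $w_J$ to the uniform distribution on $\Gamma^m$.
2. Compute $x$ and $(p_{J,z})$ as in Lemma 2.
3. Compute $y=\mathrm{Clean}(x)$. If $\|\widehat F(y)-y\|\le4H\delta$, return $y$.
4. Put $\zeta=\operatorname{sign}(y-x)$. For every $J$, multiply $w_J(z)$ by $1+\frac12p_{J,z}^\top\zeta_J$ and renormalize $w_J$. Go to Step 2.

**Theorem 1.** *Let $F:\mathcal C\to\mathcal C$ be any map satisfying (5) for some $V^*\in\mathcal C$, a known distribution $\nu$ and a known $\kappa\ge1$. Algorithm 1 returns $y$ with $\|y-V^*\|\le\epsilon$ after at most*
$$(n+2)(4mn+1)=O\big(\kappa\log^2(2H/\epsilon)\big)$$
*evaluations of $F$ with error at most $\tau$.*

The proof shows that each round gains a constant amount of information about $V^*_J$, on average over $J$. At resolution $\delta$, that vector contains only $O(mn)$ bits. The size of the state space never enters the count.

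Combining Theorem 1 with Propositions 2 and 3 gives our main result.

**Theorem 2.** *Let Assumption 1 hold, let $\epsilon\in(0,1)$, and let $\eta\le\epsilon/(3000H^3)$. A deterministic algorithm makes*
$$O\big(\kappa\log^3(2H/\epsilon)\big)$$
*calls to an $\eta$-accurate solver and returns $\widehat V$ and $\hat\pi$ with $\|\widehat V-V^*\|\le\epsilon$ and $\|V_{\hat\pi}-V^*\|\le\epsilon$. The implied constant is absolute.*

Theorem 2 needs no mixing assumption, no restriction on the discount factor, and no bound on the radii beyond Assumption 1. Theorem 1 also applies directly to Bellman operators.

**Corollary 1.** *Consider a finite discounted MDP, rectangular RMDP or zero-sum stochastic game with rewards in $[0,1]$. Suppose every admissible transition law satisfies $P\le\kappa\nu$, for known $\kappa$ and a known distribution $\nu$. Then the optimal value can be found to accuracy $\epsilon$ with $O(\kappa\log^2(2H/\epsilon))$ black-box evaluations of the Bellman operator.*

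## 5. Lower Bound

**Theorem 3.** *Let $K\ge1$ be an integer, let $H\ge4K+4$, and let $\eta>0$. There are $\mathcal S$, $\mathcal A$, $r$ and convex sets $\mathcal U_{s,a}\ni0$ with $\kappa\le4K+5$ such that the following holds. For every randomized algorithm making at most $K$ nominal solves, there are a kernel $P^o$ satisfying Assumption 1 and an $\eta$-accurate solver for which, with probability at least $3/4$, both*
$$\|\widehat V-V^*\|\ge H/8\qquad\text{and}\qquad\|V_{\hat\pi}-V^*\|\ge H/8.$$

The instance has $K+1$ layers, each hiding a parity function. The agent and the adversary together carry the value from one layer to the next with almost no loss, while each layer adds only $4$ to $\kappa$. A nominal solve uncovers at most one new parity.

Robust value iteration uses $O(H\log(2H/\epsilon))$ solves. Together with Theorems 2 and 3, this shows that the worst-case number of solves is $\widetilde\Theta(\min\{\kappa,H\})$.

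## 6. Conclusion and Future Work

A robust policy can be obtained by retraining on an unmodified simulator a number of times that is linear in the coverage number and polylogarithmic in the horizon. When $\kappa\le H$, the linear dependence cannot be improved.

Three questions remain. Step 2 of Algorithm 1 is a linear program of size $(2|\mathcal S|H/\epsilon)^{O(\kappa)}$, and we do not know whether the same number of solves is possible with polynomial computation. Our lower bound uses both players and high-dimensional sets, so policy evaluation and the $k$-dimensional case might admit a smaller exponent. Finally, an extension to solvers accurate only in a weighted Euclidean norm would allow least squares policy iteration to serve as the solver.

# Appendix

We omit the subscript $(s,a)$ from $P^o$, $\ell$, $c$ and $\lambda$ when the pair is clear.

## A. Proofs of the Results in Section 3

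### A.1 Proof of Proposition 1

(a) Let $E$ be the linear space. Choose vectors $e_1,\dots,e_k\in E$ of unit $\ell_1$ norm that maximize the absolute determinant, that is, an Auerbach basis. By Cramer's rule, every $u\in E$ equals $\sum_j\beta_je_j$ with $|\beta_j|\le\|u\|_1$.

Put $\omega=\sum_j|e_j|$, which has total mass $k$. Each $u\in\mathcal U_{s,a}$ sums to zero, so $\|u\|_1=2\sum_{s'}(-u(s'))_+\le2c$. Hence $|u|\le2c\,\omega$ and $\ell\le2c\,\omega$. This gives $(\ell+u)/c\le4\omega$, and so $\kappa\le4k$.

(b) Let $b_j(s')=\max_{u\in\mathcal K_j}|u(s')|$, and discard indices with $b_j=0$. Fix $(s,a)$ with $c>0$ and put $b=\sum_j\rho_j(s,a)b_j$. Symmetry and the two inclusions give $b\le\ell\le Cb$ and $|u|\le Cb$. Therefore
$$\frac{\ell+u}{c}\le\frac{2Cb}{\|b\|_1}\le2C\sum_j\frac{b_j}{\|b_j\|_1},$$
because $b/\|b\|_1$ is a convex combination of the vectors $b_j/\|b_j\|_1$. The right side does not depend on $(s,a,u)$ and has mass at most $2Ck$. ∎

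### A.2 Proof of Proposition 2

The vectors $P^o-\ell$ and $\ell+u$ are nonnegative, with masses $1-c$ and $c$. The right side of (4) is thus an $\alpha$-contraction in $V$. It preserves $\mathcal C$, since $1+\alpha H=H$. So $F(x)$ is well defined and lies in $\mathcal C$. For $x=V=V^*$, equation (4) is the robust Bellman equation, and hence $F(V^*)=V^*$.

Let $B$ be the expression in the outer parentheses in (5). By (3), for every $u\in\mathcal U_{s,a}$,
$$|(\ell+u)^\top(x-V^*)|\le cq+(\ell+u)^\top(|x-V^*|-q)_+\le cB.$$
Put $\Delta=\|F(x)-V^*\|$. Subtract the two instances of (4) at a state attaining this norm. For some action,
$$\Delta\le\alpha(1-c)\Delta+\alpha cB\le\alpha\max\{\Delta,B\}.$$
Since $\alpha<1$, it follows that $\Delta\le\alpha B$. ∎

### A.3 Proof of Proposition 3

Fix $x$, and set
$$r_x(s,a)=r(s,a)+\alpha\min_{u}(\ell+u)^\top x,\qquad \lambda=\frac1{1+2c}.$$
For $Y,Z\in\mathcal C$, let $N_Z(Y)$ be the vector $W$ in (2) with terminal payoff $Z$ and reward
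$$g=r_x-\alpha\ell^\top[(1-\lambda)Z+\lambda Y].$$
The learner can compute $g$, and $-\alpha H\le g\le1+\alpha H$, so this is a legal call.

For the analysis, let $G(Z)$ be the unique solution $W$ of
$$W(s)=\max_a\big\{r_x(s,a)+\alpha(P^o-\ell)^\top[(1-\lambda)Z+\lambda W]\big\}.$$
As in Section A.2, $G(Z)\in\mathcal C$. Substitution shows that $N_Z(G(Z))=G(Z)$ and $G(F(x))=F(x)$.

Put $\Delta=\|N_Z(Y)-G(Z)\|$. For some pair $(s,a)$,
$$\Delta\le\alpha\lambda\Delta+\alpha\lambda c\,\|Y-G(Z)\|.$$
Since $\alpha\lambda c=\alpha(1-\lambda)/2\le(1-\alpha\lambda)/2$, we obtain
$$\|N_Z(Y)-G(Z)\|\le\tfrac12\|Y-G(Z)\|.\tag{8}$$

Next put $\Delta'=\|G(Z)-F(x)\|$. For some pair $(s,a)$,
$$\Delta'\le\alpha(1-c)\big[\lambda\Delta'+(1-\lambda)\|Z-F(x)\|\big].$$
Multiplying by $1+2c$ and rearranging gives
$$[3c+(1-\alpha)(1-c)]\,\Delta'\le2c\,\|Z-F(x)\|.$$
The bracket is positive and at least $3c$. Hence
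$$\|G(Z)-F(x)\|\le\tfrac23\|Z-F(x)\|.\tag{9}$$

A *sweep* starts from $Y_0=Z$ and makes four calls. The $j$th call approximates $N_Z(Y_{j-1})$ by $\max_a\widehat Q(\cdot,a)$, and $Y_j$ is this approximation clipped to $\mathcal C$. The sweep then replaces $Z$ by $Y_4$.

Clipping does not increase the distance to $G(Z)$. By (9), $\|Z-G(Z)\|\le\frac53\|Z-F(x)\|$. Therefore (8) and (9) give
$$\|Y_4-F(x)\|\le\Big(\frac23+\frac1{16}\cdot\frac53\Big)\|Z-F(x)\|+2\eta\le\frac45\|Z-F(x)\|+2\eta.$$
Starting at $Z=0$, the error after $i$ sweeps is at most $(4/5)^iH+10\eta$. For $i=\lceil5\ln(11H/\tau)\rceil$, this is at most $\tau$. ∎

## B. Proofs of the Results in Section 4

### B.1 Proof of Lemma 1

Let $D=\{s:|x(s)-V^*(s)|>q\}$. Each $y_{j+1}(s)$ lies between $y_j(s)$ and $f_j(s)$, so all iterates lie in $\mathcal C$. We show by induction that
$$\|y_j-V^*\|\le q+t_j,\qquad |y_j(s)-V^*(s)|\le q\quad\text{for }s\notin D.\tag{10}$$
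This holds for $j=0$ because $t_0=H$. Suppose it holds for some $j<n$. By (5) and $\tau\le t_j/8$,
$$\|f_j-V^*\|\le\alpha\big(q+\kappa\nu(D)t_j\big)+\tau\le q+t_j/4.$$
Since $\|y_{j+1}-f_j\|\le t_j/4$, the first part of (10) follows for $j+1$.

For $s\notin D$, consider the intervals
$$I=[V^*(s)-q,\ V^*(s)+q],\qquad I'=[f_j(s)-t_j/4,\ f_j(s)+t_j/4].$$
They intersect, by the bound on $f_j$, and $y_j(s)\in I$. The projection of $y_j(s)$ onto $I'$ lies between $y_j(s)$ and any point of $I\cap I'$. It therefore lies in $I$, which completes the induction.

A last application of (5) gives $\|\widehat F(y_n)-V^*\|\le\alpha(q+\delta/8)+\tau\le\alpha q+\delta/4$. ∎

### B.2 Proof of Lemma 2

Consider the finite convex function
$$\Xi(x)=\mathbb E_J\sum_zw_J(z)\,\|z-x_J\|,\qquad x\in\mathbb R^{\mathcal S}.$$
Clipping $x$ to $\mathcal C$ does not increase $\Xi$. So $\Xi$ has a global minimizer $x\in\mathcal C$, and $0\in\partial\Xi(x)$. The sum and chain rules for subdifferentials give subgradients $p_{J,z}$ of the sup norm at $z-x_J$ that satisfy (7). These subgradients are exactly the vectors satisfying (6). ∎

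### B.3 Proof of Theorem 1

*Correctness.* Taking $q=\|y-V^*\|$ in (5) gives
$$\|F(y)-V^*\|\le\alpha\|y-V^*\|.\tag{11}$$
If the algorithm returns $y$, then $\|y-V^*\|\le4H\delta+\tau+\alpha\|y-V^*\|$. Hence $\|y-V^*\|\le5H^2\delta\le\epsilon$.

*A round that does not stop has a large error quantile.* Fix such a round, with vectors $x$, $y$ and $\zeta$. Let $q$ be the least nonnegative number with $\nu\{|x-V^*|>q\}\le1/(8\kappa)$.

If $q\le2H\delta$, Lemma 1 gives $\|y-V^*\|\le2H\delta$. Then (11) gives
$$\|\widehat F(y)-y\|\le2(1+\alpha)H\delta+\tau\le4H\delta,$$
and the algorithm would have stopped. So $q>2H\delta$. By the minimality of $q$,
$$\nu\{|x-V^*|\ge q\}>\frac1{8\kappa}.$$
Call $J$ *good* if it contains a state of this set. A tuple fails to be good with probability at most $(1-1/(8\kappa))^m\le e^{-2}$.

*On a good tuple the signs are correct.* Fix once and for all $v\in\Gamma^{\mathcal S}$ with $\|v-V^*\|\le\delta/2$. Since $(1-\alpha)q>2\delta$, Lemma 1 gives, for every good $J$,
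$$\|y-v\|\le\alpha q+\tfrac34\delta<q-\tfrac12\delta\le\|v_J-x_J\|.$$
At every landmark $s$ attaining $\|v_J-x_J\|$, the value $y(s)$ is therefore strictly closer to $v(s)$ than $x(s)$ is. Hence $\zeta(s)=\operatorname{sign}(v(s)-x(s))$.

Since $v_J\ne x_J$, condition (6) forces $p_{J,v_J}$ to have $\ell_1$ norm one, to be supported on these landmarks, and to have the same signs. Thus
$$p_{J,v_J}^\top\zeta_J=1\qquad\text{for every good }J.$$
For any other $J$, this inner product is at least $-1$.

*The potential decreases.* Define
$$\Psi=-\mathbb E_J\ln w_J(v_J)\ge0.$$
Initially $\Psi=m\ln(2^n+1)\le mn$. Let $N_J=\sum_zw_J(z)(1+\frac12p_{J,z}^\top\zeta_J)$ be the normalizer in Step 4. By (7), $\mathbb E_JN_J=1$, so Jensen's inequality gives $\mathbb E_J\ln N_J\le0$. The round decreases $\Psi$ by
$$\mathbb E_J\ln\big(1+\tfrac12p_{J,v_J}^\top\zeta_J\big)-\mathbb E_J\ln N_J\ \ge\ (1-e^{-2})\ln\tfrac32-e^{-2}\ln2\ >\ \tfrac14.$$
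So at most $4mn$ rounds fail to stop. Each round uses $n+2$ evaluations. ∎

### B.4 Proof of Theorem 2

By Proposition 2, Theorem 1 applies to the operator (4). Use it with accuracy $\epsilon'=\epsilon/(3H)$, and call the output $\widehat V$. The required evaluation accuracy is $\tau=\epsilon/(240H^3)$, and $\eta\le\tau/11$. By Proposition 3, each evaluation costs $O(\log(2H/\epsilon))$ solves.

Make one more call, with $\lambda=0$, $g=r+\alpha\sigma(\widehat V)$ and $Z=\widehat V$. Let $\hat\pi$ be greedy for the answer. Then $\|T\widehat V-T_{\hat\pi}\widehat V\|\le2\eta$. Since $T$ and $T_{\hat\pi}$ are $\alpha$-contractions,
$$\|V^*-V_{\hat\pi}\|\le\alpha\epsilon'+2\eta+\alpha\big(\epsilon'+\|V^*-V_{\hat\pi}\|\big).$$
Hence $\|V^*-V_{\hat\pi}\|\le2H(\epsilon'+\eta)\le\epsilon$. ∎

### B.5 Proof of Corollary 1

The Bellman operator $T$ preserves $\mathcal C$. Maxima, minima and values of matrix games are $1$-Lipschitz in the sup norm of their entries. So $\|Tx-V^*\|\le\alpha\sup_PP^\top|x-V^*|$, where $P$ ranges over the admissible laws. Since $P\le\kappa\nu$, inequality (5) holds with $F=T$, and Theorem 1 applies. ∎

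## C. Proof of the Result in Section 5

### C.1 The Instance

Choose an integer $M\ge\max\{2,\,32K^2H^4/\eta^2\}$. Then choose $d$ so that $\Theta=\mathbb F_2^d\setminus\{0\}$ has at least $\max\{2KM,16\}$ elements. The actions are $1,\dots,M$. The states are:

- two absorbing states $\top$ and $\bot$;
- *point states* $(i,\xi)$, with $0\le i\le K$ and $\xi\in\mathbb F_2^d$;
- *list states* $(i,\mathbf b,\mathbf b')$, with $0\le i\le K$ and $\mathbf b,\mathbf b'\in\Theta^M$.

The reward is $1$ at $\top$ and $0$ elsewhere.

For distinct $b,b'\in\Theta$, let $\mu^i_{b,b'}$ be uniform on $\{(i,\xi):b\cdot\xi=1,\ b'\cdot\xi=0\}$. Let $\mu^i_{b,b}$ be uniform on $\{(i,\xi):b\cdot\xi=1\}$. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so each of these laws has atoms of size at most $4/2^d$.

At the list state $(i,\mathbf b,\mathbf b')$, every action nominally leads to $\top$. The admissible laws for action $j$ form the convex hull of the point mass at $\top$ and
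$$\mu^i_{b_j,b'_1},\ \dots,\ \mu^i_{b_j,b'_M}.$$
There is no uncertainty at other states. At list states, $\ell$ is the point mass at $\top$ and $c=1$. Therefore $\kappa\le1+4(K+1)$.

Only the transitions from point states are hidden. They do not depend on the action. Draw $\theta_0,\dots,\theta_K$ independently and uniformly from $\Theta$.

- The state $(0,\xi)$ leads to $\top$ if $\theta_0\cdot\xi=1$, and to $\bot$ otherwise.
- For $i\ge1$, the state $(i,\xi)$ leads to a random list state of layer $i-1$. Draw $(\mathbf b,\mathbf b')$ uniformly. Then *plant* $\theta_{i-1}$ by overwriting a uniformly chosen entry of $\mathbf b$ if $\theta_i\cdot\xi=1$, and of $\mathbf b'$ otherwise.

Assumption 1 holds for every choice of the $\theta_i$.

### C.2 An Accurate Output Determines $\theta_K$

Put $h_i=\alpha^{2i+1}H$ and $\gamma=M/|\Theta|\le1/(2K)$. We claim that
$$V^*(i,\xi)=h_i\ \text{ if }\theta_i\cdot\xi=1,\qquad V^*(i,\xi)\le i\gamma h_i\ \text{ otherwise}.\tag{12}$$
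This is clear for $i=0$. Suppose it holds for $i$. At a list state of layer $i$, the optimal robust action values then satisfy the following.

- Every action has value at most $\alpha h_i$.
- Action $j$ has value exactly $\alpha h_i$ if $b_j=\theta_i$.
- Action $j$ has value at most $\alpha i\gamma h_i$ if $b_j\ne\theta_i$ and $\theta_i$ occurs in $\mathbf b'$.

Planting in $\mathbf b$ therefore gives the preceding point state the value $\alpha^2h_i=h_{i+1}$. After planting in $\mathbf b'$, the vector $\theta_i$ also occurs in $\mathbf b$ with probability at most $\gamma$. That point state then has value at most $(i+1)\gamma h_{i+1}$. This proves (12).

Bernoulli's inequality gives $\alpha h_K\ge H(1-(2K+2)/H)\ge H/2$. So if $\|\widehat V-V^*\|<H/8$, then $\theta_K\cdot\xi=1$ exactly when $\widehat V(K,\xi)>3h_K/4$. A given $\widehat V$ is thus accurate for at most one value of $\theta_K$.

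Now consider a list state of layer $K$ in which both lists contain $\theta_K$. An action with $b_j\ne\theta_K$ loses at least $\alpha h_K/2\ge H/4$. For any two distinct elements of $\Theta$, some list state contains both of them in both lists. Hence a given policy has loss below $H/8$ for at most one value of $\theta_K$.

### C.3 A Solve Reveals at Most One Layer

**Lemma 3.** *Let $f:\Theta^{2M}\to[-B,B]$ be fixed, and let $\theta$ be uniform on $\Theta$. With probability at least $1-B^2/(M\eta^2)$ over $\theta$, planting $\theta$ in $\mathbf b$ changes the mean of $f$ by at most $\eta$. The same holds for $\mathbf b'$.*

*Proof.* Under the uniform law, let $f_j(\theta)=\mathbb E[f\mid b_j=\theta]-\mathbb Ef$. The variables $f_j(b_j)$ are the projections of $f$ onto mutually orthogonal subspaces, so $\sum_j\mathbb Ef_j^2\le B^2$. Planting changes the mean by $M^{-1}\sum_jf_j(\theta)$. By Jensen's inequality, this change has second moment at most $B^2/M$. Markov's inequality finishes the proof. ∎

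*Proof of Theorem 3.* Consider any call $(g,\lambda,Z)$. Equation (2) gives $\|W\|\le H+\alpha\max\{H,\|W\|\}$, so $\|W\|\le H^2$. At list states and absorbing states, $Q$ and $W$ are determined by the call alone, because their nominal transitions lead to $\top$ or $\bot$ and do not involve the $\theta_i$.

Define the *blinded answer* to the $t$th call as follows. It equals $Q$, except at point states of layers $i\ge t$. There, the planted law in (2) is replaced by the uniform law on the list states of layer $i-1$. This answer depends only on the call and on $\theta_0,\dots,\theta_{t-1}$.

Our solver returns the blinded answer if it is within $\eta$ of $Q$, and returns $Q$ otherwise. It is always $\eta$-accurate.

Compare the actual run with an ideal run that uses the same internal randomness and always receives blinded answers. In the ideal run, the $t$th call is independent of $\theta_{t-1},\dots,\theta_K$. For each $i\ge t$, apply Lemma 3 with $\theta=\theta_{i-1}$ and $B=H^2$ to the restrictions of $Z$ and $W$ to the list states of layer $i-1$. Take a union bound over calls, layers, the two functions and the two lists. All blinded answers are then $\eta$-accurate, except with probability at most
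$$\frac{4K^2H^4}{M\eta^2}\le\frac18.$$
Outside this event, the two runs coincide.

After at most $K$ calls, the output of the ideal run is independent of $\theta_K$. By Section C.2, the probability that its value estimate or its policy has error below $H/8$ is at most $2/|\Theta|\le1/8$. In the actual run, this probability is therefore at most $1/4$. This bound is an average over $(\theta_0,\dots,\theta_K)$, so it holds for some fixed choice. ∎
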